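# Weak Global Convergence of a QP-Free Algorithm for Finite Minimax Problems: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Jian, and Zhang (2014) proposed a QP-free algorithm for minimizing the maximum of $m$ smooth functions. Their main theorem asserts that, under a linear independence assumption and two boundedness assumptions, the algorithm stops at a stationary point or has a stationary accumulation point. As printed, the theorem is false. For $m\ge2$, Armijo constant $\alpha$, and backtracking factor $\beta$, we show that it holds for all problems with $m$ functions if and only if $m\alpha\le\beta$. The convergence proof is short and self-contained. It uses one compactness argument and a comparison of the maximum of the active functions with their average. It also gives the original conclusion for all $m,\alpha,\beta$, under the original assumptions, if one scalar in the line search is changed.

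## 1. Introduction

Let $I=\{1,\dots,m\}$, and let $f_j:\mathbb R^n\to\mathbb R$, $j\in I$, be continuously differentiable. The finite minimax problem is

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x).\tag{1}$$

Write $g_j=\nabla f_j$, $\delta_j=F-f_j$, and $I(x)=\{j:\delta_j(x)=0\}$. A point $x$ is *stationary* if there are numbers $u_j\ge0$ with

$$\sum_{j\in I}u_jg_j(x)=0,\qquad \sum_{j\in I}u_j=1,\qquad u_j\delta_j(x)=0\quad(j\in I).\tag{2}$$

Algorithm A of Han, Jian, and Zhang [1] obtains a direction for (1) from two linear systems. It then performs an Armijo search with parameters $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. Theorem 11 of [1] asserts that, under assumptions (A1)–(A3) below, the algorithm is *weakly globally convergent*: it either stops at a stationary point or generates an infinite sequence with a stationary accumulation point.

That statement cannot be proved in its printed generality, because it has counterexamples. We determine the triples $(m,\alpha,\beta)$ for which it is true and give a short proof for all of them.

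*1.1. Related Work.* The method belongs to the family of QP-free algorithms developed by Panier, Tits, and Herskovits [2], and it perturbs the active gradients by a device of Du [3]. Jian, Ma, and Zhang [4] analyze a different algorithm of this family for constrained minimax problems. We know of no other proof, and no earlier correction, of [1, Theorem 11].

Descent methods can stall at nonstationary points of a nonsmooth function, as Wolfe's example [5] shows. Asl and Overton [6] studied this for the gradient method with an Armijo–Wolfe search on a maximum of two linear functions, where the outcome depends on the Armijo constant. Truong [7] suggested heuristically that plain backtracking stalls on such a function by taking geometrically decreasing steps on one side of the kink. Our counterexamples reproduce these mechanisms within Algorithm A.

Lemma 1 below is Du's rank lemma in the form needed here. Lemmas 2 and 3 rework Lemmas 4, 7, and 8 of [1]. We prove all three in full. The use of compactness is in the tradition of Zangwill [8]. The potential "maximum minus average" is, up to a factor, the sum of distances to the leader familiar from solutions of the olympiad problem [9].

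*1.2. The Difficulty in the Line Search.* After its formula (50), the proof in [1] asserts that every function inactive at $x^k$ lies at least a fixed amount below $F(x^k)$. The algorithm guarantees this only for functions outside its working set. A function in the working set may be inactive and yet arbitrarily close to the maximum. It then plays no part in the directional derivative used by the Armijo test, and it may decrease more slowly than the test demands. The step sizes can therefore tend to zero near a nonstationary point.

*1.3. Properties of Our Analysis.* Under (A1)–(A3) we prove the following.

(i) Algorithm A, unchanged, is weakly globally convergent if $m\alpha\le\beta$ or $m=1$ (Theorem 6).

(ii) For every other triple $(m,\alpha,\beta)$, it fails on a problem with linear $f_j$, for a suitable starting point and suitable matrices $H_k$ (Theorem 9).

(iii) With a different slope in the Armijo test, it is weakly globally convergent for all $m,\alpha,\beta$ (Theorem 6).

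The simplification comes from viewing an iteration as a continuous function of its data, so that the required uniform bounds follow together from compactness. This replaces the determinant estimate (19), the block inverse formulas (32)–(34), and Lemmas 9 and 10 of [1]. It also removes the separate treatment of $\lim\zeta_k=0$ and $\lim\zeta_k>0$.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $E$ is the identity matrix, $\mathbf 1$ is the vector of ones, and $e=\exp(1)$. The directional derivative of $F$ is $F'(x;d)=\max_{j\in I(x)}g_j(x)^Td$.

## 2. Description of Algorithm

The first assumption of [1] is the following.

**(A1)** For every $x\in\mathbb R^n$ and $l\in I(x)$, the gradients $g_j(x)$, $j\in I(x)\setminus\{l\}$, are linearly independent.

We first describe a single iteration. Call $z=(x,l,J,H,\zeta)$ an *admissible state* if $l\in I(x)$, $J\subseteq I\setminus\{l\}$, the vectors $g_j=g_j(x)$, $j\in J$, are linearly independent, $H$ is symmetric positive definite, and

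$$0\le\zeta\le\rho:=\frac{\det(N^TN)}{e\,|J|\,\|g_l\|+1},\qquad N=\left(\frac{g_j}{\|g_j\|},\ j\in J\right).\tag{3}$$

An empty determinant equals $1$. For such a state, let $A=(g_j-\zeta\|g_j\|g_l,\ j\in J)$ and consider the systems

$$H\hat d+A\hat\lambda=-g_l,\qquad A^T\hat d=0,\tag{LS1}$$

$$Hd+A\lambda=-g_l,\qquad A^Td=v,\tag{LS2}$$

where

$$v_j=\min\{\hat\lambda_j,0\}+\max\{\hat\lambda_j,0\}\,\delta_j(x),\qquad j\in J.\tag{4}$$

**Lemma 1.** *At an admissible state, $A$ has full column rank and both systems have unique solutions. For fixed $l$ and $J$, the solutions depend continuously on the admissible state.*

*Proof.* Suppose $p=|J|\ge1$, and let $0<\nu_1\le\dots\le\nu_p$ be the eigenvalues of $N^TN$. Their sum is $p$, so $\nu_1\le1$. The inequality $\nu\le e^{\nu-1}$, applied to $\nu_2,\dots,\nu_p$, gives

$$\det(N^TN)\le\nu_1e^{1-\nu_1}\le e\sqrt{\nu_1}.$$

By (3), $\|\zeta g_l\mathbf 1^T\|=\zeta\sqrt p\,\|g_l\|$ is less than $\sqrt{\nu_1}$, the least singular value of $N$. Hence $N-\zeta g_l\mathbf 1^T$ has full column rank. Rescaling its columns gives $A$.

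If $Hd+A\lambda=0$ and $A^Td=0$, then $d^THd=0$, so $d=0$ and $\lambda=0$. Thus the common coefficient matrix is invertible, as it also is when $J=\emptyset$. Continuity follows from that of matrix inversion and of (4). ∎

Define

$$w=-g_l^Td,\qquad r=\|\hat d\|+\|v\|,\qquad \mu=1-\zeta\sum_{j\in J}\lambda_j\|g_j\|.$$

**Lemma 2.** *At an admissible state, $w\ge0$ and*

$$g_j^Td\le-\zeta\|g_j\|w+\|\hat\lambda\|\,\delta_j(x),\qquad j\in J.\tag{5}$$

*The conditions $w=0$, $r=0$, and $d=0$ are equivalent. When they hold, $\mu>0$ and $x$ is stationary.*

*Proof.* Inequality (5) follows from $A^Td=v$ and (4). Multiplying the first equation of each system by $\hat d^T$ gives $\hat d^THd=-\hat d^Tg_l=\hat d^TH\hat d$. Therefore

$$w=(H\hat d+A\hat\lambda)^Td=\hat d^TH\hat d+\hat\lambda^Tv.$$

By (4), each $\hat\lambda_jv_j$ is nonnegative and vanishes only if $v_j=0$. So $w\ge0$, and $w=0$ implies $r=0$. If $r=0$, the two systems coincide and $d=\hat d=0$. Clearly $d=0$ implies $w=0$.

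When these conditions hold, $\lambda=\hat\lambda$, and (4) and (LS2) give

$$\lambda_j\ge0,\qquad \lambda_j\delta_j(x)=0\quad(j\in J),\qquad \mu g_l+\sum_{j\in J}\lambda_jg_j=0.$$

Suppose $\mu\le0$. Then $L=\sum_j\lambda_j\|g_j\|>0$ and $\zeta':=-\mu/L=\zeta-1/L$ lies in $[0,\zeta)$. The last equation reads $\sum_j\lambda_j(g_j-\zeta'\|g_j\|g_l)=0$, contrary to Lemma 1 with $\zeta'$ in place of $\zeta$. Hence $\mu>0$, and normalizing $(\mu,\lambda)$ gives (2). ∎

The working set is chosen as follows.

**Pivoting Operation (POP).** Given $x$, $l\in I(x)$, and $\varepsilon>0$, put

$$J=\{j\ne l:\delta_j(x)\le\varepsilon\},\qquad G=(g_j(x),\ j\in J).$$

If $J=\emptyset$ or $\det(G^TG)\ge\varepsilon$, return $(J,\varepsilon)$. Otherwise halve $\varepsilon$ and repeat.

**Lemma 3.** *Assume (A1). For each compact set $X$ there is $\varepsilon_X>0$ such that the test in the POP succeeds whenever $x\in X$ and $\varepsilon\le\varepsilon_X$.*

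*Proof.* Otherwise the test fails along a sequence $(y^i,\varepsilon^i)\to(y,0)$ on which $l$ and $J\ne\emptyset$ are constant. In the limit, $l\in I(y)$, $J\subseteq I(y)\setminus\{l\}$, and $\det(G^TG)=0$. This contradicts (A1). ∎

**Algorithm A** ([1]). Fix $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $\varepsilon_{-1}>0$, a point $x^0$, and a symmetric positive definite matrix $H_0$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Put $j_k=\min I(x^k)$. Apply the POP to $(x^k,j_k,\varepsilon_{k-1})$ to obtain $(J_k,\varepsilon_k)$.

*Step 2.* Compute $\rho_k$ from (3). Put $\zeta_0=\rho_0$ and, for $k\ge1$,

$$\zeta_k=\min\{\rho_k,\ r_{k-1},\ \zeta_{k-1}\}.\tag{6}$$

*Steps 3–4.* Solve (LS1) and (LS2) at $z_k=(x^k,j_k,J_k,H_k,\zeta_k)$, and give the resulting quantities the index $k$. Stop if $d^k=0$ and $\mu_k\ge0$.

*Step 5.* Put $\sigma_k=-F'(x^k;d^k)$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

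$$F(x^k+td^k)\le F(x^k)-\alpha t\sigma_k.\tag{7}$$

*Step 6.* Put $x^{k+1}=x^k+t_kd^k$ and choose a symmetric positive definite matrix $H_{k+1}$.

**Algorithm B.** Proceed as in Algorithm A, but in Step 5 take $\sigma_k=\tau_k$, where

$$\tau_k=w_k\min\bigl(\{1\}\cup\{\zeta_k\|g_j(x^k)\|:j\in J_k\}\bigr).\tag{8}$$

*Remark 4.* Under (A1), both algorithms are well defined. The POP is finite by Lemma 3, and each $z_k$ is admissible. By Lemma 2, the algorithms stop exactly when $d^k=0$, and then $x^k$ is stationary. In particular, the reset provided in [1, Remark 5] for the case $d^k=0$, $\mu_k<0$ is never invoked.

As long as the run continues, $w_k,r_k>0$, so $\zeta_k,\tau_k>0$. By (5) and the definition of $w_k$,

$$g_j(x^k)^Td^k\le-\tau_k+\|\hat\lambda^k\|\,\delta_j(x^k),\qquad j\in J_k\cup\{j_k\}.\tag{9}$$

Since $I(x^k)\subseteq J_k\cup\{j_k\}$, both algorithms satisfy $0<\tau_k\le\sigma_k\le-F'(x^k;d^k)$. Hence the line search is finite.

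## 3. Global Convergence

The remaining assumptions of [1] concern the run of the algorithm.

**(A2)** The sequence $\{x^k\}$ is bounded.

**(A3)** The eigenvalues of all the $H_k$ lie in a fixed interval $[a,b]\subset(0,\infty)$.

**Lemma 5.** *Assume (A1)–(A3). Suppose that Algorithm A or B generates an infinite sequence with no stationary accumulation point. Then $\{d^k\}$ is bounded, and there are $c,C>0$ such that, for all $k$ and all $j\in I$,*

$$\tau_k\ge c,\qquad g_j(x^k)^Td^k\le-\tau_k+C\delta_j(x^k).\tag{10}$$

*Proof.* Let $X$ be the closure of $\{x^k\}$. By Lemma 3, $\varepsilon_k\ge\bar\varepsilon:=\min\{\varepsilon_{-1},\varepsilon_X/2\}$.

Let $Z$ be the closure of $\{z_k\}$, with $l$ and $J$ treated as discrete variables. It is compact by (A2), (A3), and $0<\zeta_k\le\zeta_0$. Every state in $Z$ is admissible. Indeed, the condition $l\in I(x)$, the bounds in (A3), and the inequality $\det(G^TG)\ge\bar\varepsilon$ for $J\ne\emptyset$ pass to limits, and therefore so does (3).

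A state in $Z$ is either some $z_k$ or has an accumulation point of $\{x^k\}$ as its first component. In both cases $w,r>0$ by Lemma 2. By continuity and compactness, $d$ and $\hat\lambda$ are bounded on $Z$, while $w$, $r$, $\rho$, and $\|g_j\|$ $(j\in J)$ are bounded away from zero. Now (6) gives $\inf\zeta_k>0$, and (8) gives $\inf\tau_k>0$.

For $j\in J_k\cup\{j_k\}$, the second inequality in (10) follows from (9). For the other indices, $\delta_j(x^k)>\bar\varepsilon$ and $g_j(x^k)^Td^k+\tau_k$ is bounded, so it suffices to enlarge $C$. ∎

**Theorem 6.** *Assume (A1)–(A3), and consider either*

(a) *Algorithm A with $m\alpha\le\beta$ or $m=1$, or*

(b) *Algorithm B with any $\alpha\in(0,1/2)$ and $\beta\in(0,1)$.*

*Then the algorithm stops at a stationary point of (1), or it generates an infinite sequence with a stationary accumulation point.*

*Proof.* Remark 4 covers finite termination. Suppose that the run is infinite and has no stationary accumulation point, so that Lemma 5 applies.

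By (7), $\alpha ct_k\le F(x^k)-F(x^{k+1})$, so $\sum t_k<\infty$ by (A2). As $\{d^k\}$ is bounded, the whole sequence $x^k$ converges to a point $x^*$. Put

$$S=I(x^*),\qquad s_k=t_k/\beta,\qquad y^k=x^k+s_kd^k.$$

For large $k$, both $I(x^k)$ and $I(y^k)$ lie in $S$. Also $t_k<1$, so the trial step $s_k$ was rejected:

$$F(y^k)>F(x^k)-\alpha s_k\sigma_k.\tag{11}$$

For $j\in S$ we have $\delta_j(x^k)\to0$. Thus (10) and the continuity of $g_j$ give

$$g_j(x^k)^Td^k\le-\tau_k+o(1),\tag{12}$$

$$f_j(x^k+td^k)=f_j(x^k)+t\,g_j(x^k)^Td^k+o(t_k),\qquad t\in\{t_k,s_k\}.\tag{13}$$

For Algorithm B, (12) and (13) yield $F(y^k)\le F(x^k)-s_k\tau_k+o(t_k)$. This contradicts (11), because $\sigma_k=\tau_k\ge c$ and $\alpha<1$. So (b) holds. It includes the case $m=1$ of (a), where the two algorithms coincide.

For Algorithm A with $m\alpha\le\beta$, let

$$p=|S|,\qquad \bar f=\frac1p\sum_{j\in S}f_j,\qquad \Phi_k=F(x^k)-\bar f(x^k).$$

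Then $\Phi_k\ge0$ and $\Phi_k\to0$. We show that $\Phi_k$ is eventually strictly increasing, which is impossible.

Applying (12) and (13) to an index in $I(y^k)$ gives $F(x^{k+1})\ge F(y^k)+c(s_k-t_k)+o(t_k)$. Together with (11), this limits the fall of the maximum:

$$F(x^{k+1})-F(x^k)\ge-\frac\alpha\beta\,\sigma_kt_k+c\Bigl(\frac1\beta-1\Bigr)t_k+o(t_k).\tag{14}$$

For large $k$, all the slopes $g_j(x^k)^Td^k$, $j\in S$, are negative by (12). One of them equals $F'(x^k;d^k)=-\sigma_k$. So (13) gives

$$\bar f(x^{k+1})-\bar f(x^k)\le-\frac1p\,\sigma_kt_k+o(t_k).\tag{15}$$

Subtracting (15) from (14), we obtain

$$\frac{\Phi_{k+1}-\Phi_k}{t_k}\ge\Bigl(\frac1p-\frac\alpha\beta\Bigr)\sigma_k+c\Bigl(\frac1\beta-1\Bigr)+o(1).$$

Since $p\alpha\le m\alpha\le\beta$, the right side is positive for large $k$. ∎

*Remark 7.* The proof uses only $p\alpha\le\beta$. In that condition, $m$ may therefore be replaced by $\max_x|I(x)|$, which is at most $n+1$ by (A1).

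## 4. Counterexamples

We begin with an example that can be checked by hand.

*Example 8.* Let $m=n=2$ and $\eta=1/(e+1)\in(1/4,3/10)$, and take

$$f_1(x)=x_1,\qquad f_2(x)=\eta x_1+\sqrt{1-\eta^2}\,x_2.$$

The gradients are independent unit vectors, so (A1) holds and no point is stationary. Run Algorithm A with

$$\alpha=2/5,\qquad \beta=1/10,\qquad \varepsilon_{-1}=1,\qquad H_k=E,\qquad x^0=(10/9,0)^T.$$

Suppose that $x^k=(\xi,0)^T$ with $\xi=10^{1-k}/9$. Then $j_k=1$ and $0<\delta_2(x^k)=(1-\eta)\xi<1$. Inductively, $J_k=\{2\}$, $\varepsilon_k=1$, and $\zeta_k=\rho_k=\eta$. The only column of $A$ is $(0,\sqrt{1-\eta^2})^T$. Hence $\hat\lambda^k=0$, $v^k=0$, and $d^k=\hat d^k=(-1,0)^T$. Since $r_k=1>\eta$, rule (6) keeps $\zeta$ unchanged.

Test (7) reads $\max\{\xi-t,\eta(\xi-t)\}\le\xi-\alpha t$. This is equivalent to $t\le\kappa\xi$, where $\kappa=(1-\eta)/(\alpha-\eta)\in(5,7)$. The step $10^{-k}=0.9\,\xi$ passes. Every larger trial step is at least $9\xi$ and fails. Thus $x^{k+1}=x^k/10$.

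Assumptions (A1)–(A3) all hold, and the iterates converge to the nonstationary point $0$.

The next result shows that the condition in Theorem 6(a) is sharp.

**Theorem 9.** *Let $m\ge2$, $\alpha\in(0,1/2)$, and $\beta\in(0,1)$ satisfy $m\alpha>\beta$, and let $\varepsilon_{-1}>0$. There are linear functions $f_1,\dots,f_m$ on $\mathbb R^m$, a point $x^0$, and matrices $H_k$ such that (A1)–(A3) hold and Algorithm A generates an infinite sequence converging to a nonstationary point.*

*Proof.* Take $f_j(x)=\theta x_j$ with $\theta>0$. Then (A1) holds and no point is stationary. Put

$$\rho=\frac1{e(m-1)\theta+1},\qquad \eta=\theta\rho,\qquad \kappa=\frac{1-\eta}{\alpha-\eta}.$$

As $\theta\to0$, we have $\eta\to0$ and $\kappa\to1/\alpha$. Fix $\theta$ so small that $\eta<\alpha$ and $\beta\kappa<m$. Since $\kappa>1$, there is $q\in(0,1)$ with

$$\beta\kappa<\gamma\le\kappa,\qquad \gamma:=1+q+\dots+q^{m-1}.\tag{16}$$

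Let $\bar\varepsilon$ be the first of $\varepsilon_{-1},\varepsilon_{-1}/2,\dots$ that is at most $\theta^{2(m-1)}$. Put $\omega=(1-\eta)/(1-q^m)$ and $u_k=u_0q^k$, where $u_0\in(0,1]$ satisfies $\theta\omega u_0\le\bar\varepsilon$. Write $u_k=h_k\beta^{i_k}$ with an integer $i_k\ge0$ and $h_k\in[1,1/\beta)$. Finally, set

$$P=(1-\eta)E+\eta\mathbf 1\mathbf 1^T,\qquad H_k=\theta(h_kP)^{-1},\qquad x^0=\omega(u_0,\dots,u_{m-1})^T.$$

These matrices satisfy (A3). We show by induction that the coordinates of $x^k$ are $\omega u_k,\dots,\omega u_{k+m-1}$, up to their order and a common additive constant, and that $\varepsilon_k=\bar\varepsilon$ and $\zeta_k=\rho$.

*The direction.* The largest coordinate is unique, and its index is $l=j_k$. All $\delta_j(x^k)$ are at most $\bar\varepsilon$, so the POP returns $J_k=I\setminus\{l\}$ and $\varepsilon_k=\bar\varepsilon$. Hence $\rho_k=\rho$. With $\zeta_k=\rho$, the columns of $A$ are $\theta(\mathbf e_j-\eta\mathbf e_l)$, where the $\mathbf e_j$ are the coordinate vectors. Substitution in (LS1) and (LS2) shows that

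$$\hat\lambda^k=0,\qquad v^k=0,\qquad d^k=\hat d^k=-h_kP\mathbf e_l.$$

In particular $r_k\ge1>\rho$, so (6) keeps $\zeta$ unchanged.

*The step.* A step $t$ lowers the largest coordinate by $th_k$ and every other coordinate by $\eta th_k$. The two largest coordinates differ by $(1-\eta)u_k/\gamma$, and $\sigma_k=\theta h_k$. Test (7) is therefore equivalent to

$$(\alpha-\eta)\,th_k\le(1-\eta)u_k/\gamma,\qquad\text{that is,}\qquad t\le(\kappa/\gamma)\beta^{i_k}.$$

By (16), $t_k=\beta^{i_k}$. Relative to the others, the largest coordinate falls by $(1-\eta)u_k=\omega(u_k-u_{k+m})$. This completes the induction.

Since $x^{k+1}-x^k=-u_kP\mathbf e_{j_k}$ and $\sum u_k<\infty$, the sequence converges. ∎

*Remark 10.* The failure is not caused by $F$ being unbounded below. In Theorem 9, add $\max\{0,\|x\|-R\}^2$ to every $f_j$, where $R>\sup_k\|x^k\|$. Then $F$ is convex and coercive. The run is unchanged, because values and gradients at the iterates are the same and rejected steps remain rejected.

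Assumption (A1) also persists. The gradients now have the form $\theta\mathbf e_j+\chi(x)x$ with $\chi$ scalar, and $x_j=x_l$ for $j,l\in I(x)$. In a vanishing linear combination over $I(x)\setminus\{l\}$, subtracting coordinate $l$ from coordinate $j$ shows that the $j$th coefficient is zero.

## 5. Concluding Remarks

Theorems 6 and 9 show that [1, Theorem 11] holds for all problems with $m$ functions exactly when $m=1$ or $m\alpha\le\beta$. For the values $\alpha=0.2$ and $\beta=0.6$ used in the experiments of [1], this means $m\le3$. Under (A1)–(A3), the guarantee is restored by taking $\alpha\le\beta/m$ or by using the slope (8). Neither change requires a further linear system.

The counterexamples use specially chosen starting points and matrices, as the printed theorem permits. They do not show that failure is typical, or that it occurs with the BFGS update used in those experiments. We also leave open whether every accumulation point is stationary in the setting of Theorem 6.

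## References

[1] D. Han, J. Jian, and Q. Zhang, "A QP-free algorithm for finite minimax problems," *Abstract and Applied Analysis*, vol. 2014, Article ID 436415, 9 pages, 2014.

[2] E. R. Panier, A. L. Tits, and J. N. Herskovits, "A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization," *SIAM Journal on Control and Optimization*, vol. 26, no. 4, pp. 788–811, 1988.

[3] D. Z. Du, "A gradient projection algorithm for nonlinear constraints," *Acta Mathematicae Applicatae Sinica*, vol. 8, no. 1, pp. 7–16, 1985.

[4] J. Jian, G. Ma, and Y. Zhang, "A SSLE-type algorithm of quasi-strongly sub-feasible directions for inequality constrained minimax problems," *Journal of Computational Mathematics*, vol. 41, no. 1, pp. 133–152, 2023.

[5] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Mathematical Programming Study*, vol. 3, pp. 145–173, 1975.

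[6] A. Asl and M. L. Overton, "Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions," *Optimization Methods and Software*, vol. 35, no. 2, pp. 223–242, 2020.

[7] T. T. Truong, "Coordinate-wise Armijo's condition: general case," arXiv:2003.05252, 2020.

[8] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, NJ, USA, 1969.

[9] 41st International Mathematical Olympiad, Problem 3, Taejon, South Korea, 2000.
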